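\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Interleaving Stochastic Proximal and Gradient Steps:\\ Near-Optimal Complexity for Strongly Convex\\ Interpolation Problems under Uniform Similarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal point method (SPPM) queries each sample once and needs no smoothness. For convex differentiable losses that are $\delta$-similar, share a minimizer and have a $\mu$-strongly convex mean, it is known to reach accuracy $\varepsilon$ with $\mathcal{O}(\frac{\delta^2}{\mu^2}\log\frac1\varepsilon)$ samples. We ask whether the square is the price of using each sample once. Under the standard uniform version of similarity, it is not. Although no stepsize schedule removes the square from SPPM, inserting one ordinary stochastic gradient step between two long proximal steps gives complexity $\mathcal{O}(\frac{\delta}{\mu}\log\frac{2\delta}{\mu}\log\frac1\varepsilon)$. Up to the factor $\log\frac{2\delta}{\mu}$, this matches a lower bound for arbitrary methods. The algorithm makes one oracle call per fresh sample, keeps no reference loss, and has no dependence on a smoothness constant. The proof rests on a new bound on the gradient of one convex loss along the near-minimizers of a similar one. Without strong convexity, but still with a common minimizer, the method attains the rate $\widetilde{\mathcal{O}}(K^{-3/4})$ in function value, whereas SPPM cannot beat $K^{-1/2}$. We also treat inexact proximal steps and noise at the optimum. We do not know whether the exponent $3/4$ or the dependence on the noise is optimal.
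\end{abstract}

\section{Introduction}

We study the \textbf{stochastic optimization} problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal{D}}[f_\xi(x)]\big\},
\end{equation}
with convex losses $f_\xi$ that arrive as independent samples. Each sample answers a single query and is then gone. This models a data stream, or a large population of clients none of which can be contacted again.

When the losses have large or unbounded curvature, stochastic gradient descent (SGD) needs very small steps. The \textbf{stochastic proximal point method (SPPM)},
\begin{equation}\label{eq:sppm}
x_{k+1}=\prox_{\gamma f_{\xi_k}}(x_k),\qquad
\prox_{\gamma g}(x):=\operatorname*{argmin}_{z\in\R^d}\Big\{g(z)+\frac1{2\gamma}\|z-x\|^2\Big\},
\end{equation}
is the usual remedy \cite{bertsekas,asi}. Its analysis can replace smoothness by \textbf{similarity}, which bounds by a constant $\delta$ only the curvature of the differences $f_\xi-f$. Tovmasyan, Malinovsky, Condat and Richt\'arik \cite{source} recently carried this out in the case where the mean $f$ is $\mu$-strongly convex but the individual losses need not be. In the \textbf{interpolation} regime, where the losses share a minimizer, their result gives the complexity $\mathcal{O}(\frac{\delta^2}{\mu^2}\log\frac1\varepsilon)$.

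For $L$-smooth losses, SGD solves the same problem with $\mathcal{O}(\frac L\mu\log\frac1\varepsilon)$ samples. So if similarity were a full substitute for smoothness, the complexity would be linear in $\delta/\mu$. A linear dependence is known when one loss is kept as a preconditioner and its prox is evaluated at every iteration \cite{dragomir}. This gives up the access model of SPPM, and leaves the following question.

\begin{center}
\emph{Can a method that queries each sample once reach $\delta/\mu$, with no smoothness?}
\end{center}

Up to a logarithm, it can. The method takes an SPPM step, an SGD step and another SPPM step, on three independent samples. The SGD stepsize is of order $1/\delta$, up to a logarithm, however large the curvature of the losses is. The gradient step may therefore overshoot by an arbitrarily large factor. We show that the next proximal step, although it uses a different loss, removes the overshoot and keeps the progress.

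Our \textbf{contributions} are listed below. The upper bounds assume convex differentiable losses and uniform similarity (Assumption~\ref{as:sim}).
\begin{itemize}
\item \textbf{Near-optimal complexity.} Under interpolation and strong convexity of $f$, the method needs $\mathcal{O}(\frac\delta\mu\log\frac{2\delta}\mu\log\frac1\varepsilon)$ samples, for every sufficiently large proximal stepsize (Theorem~\ref{th:main}). To our knowledge, this is the first smoothness-free bound below $\delta^2/\mu^2$ for this problem class with one oracle call per sample.

\item \textbf{A gradient bound without smoothness.} The main tool is a deterministic inequality for two similar convex functions (Lemma~\ref{lem:key}). It plays the role that cocoercivity has in the analysis of SGD.

\item \textbf{Noise, inexactness and the convex case.} Theorems~\ref{th:noise} and~\ref{th:inexact} allow noise at the optimum and inexact proxs in the strongly convex case. Theorem~\ref{th:convex} treats merely convex $f$, a direction proposed in \cite{source}. Under interpolation it gives the rate $\widetilde{\mathcal{O}}(K^{-3/4})$ in function value.

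\item \textbf{Lower bounds.} Under the same assumptions, SPPM with arbitrary stepsizes needs $\Omega(\frac{\delta^2}{\mu^2}\log\frac1\varepsilon)$ steps and has rate $\Omega(K^{-1/2})$ in the convex case. Every method needs $\Omega(\frac\delta\mu\log\frac1\varepsilon)$ samples. Uniform similarity is stronger than the mean-square condition of \cite{source}, and under that condition alone no method can remove the square (Section~\ref{sec:lower}).
\end{itemize}

\section{Preliminaries}

Throughout, $f$ is finite and has a minimizer $x_*$, and $\nabla f=\E[\nabla f_\xi]$. We write $R:=\|x_0-x_*\|$ and
\[
D_g(x,y):=g(x)-g(y)-\ip{\nabla g(y)}{x-y}.
\]
The first two assumptions are used in all our upper bounds.

\begin{assumption}[Convexity and differentiability]\label{as:cvx}
For almost every $\xi$, the function $f_\xi:\R^d\to\R$ is convex and differentiable.
\end{assumption}

\begin{assumption}[Uniform similarity]\label{as:sim}
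There is $\delta>0$ such that, for almost every $\xi$, the map $\nabla f_\xi-\nabla f$ is $\delta$-Lipschitz.
\end{assumption}

For twice differentiable losses, this is the usual Hessian similarity $\|\nabla^2f_\xi-\nabla^2f\|\le\delta$ \cite{dane,lin}. It puts no upper bound on the curvature of $f$. It implies the Star Similarity condition of \cite{sadiev,source},
\begin{equation}\label{eq:star}
\E\|\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_*)\|^2\le\delta^2\|x-x_*\|^2\quad\forall x\in\R^d.
\end{equation}

\begin{assumption}[Strong convexity of $f$]\label{as:sc}
The function $f$ is $\mu$-strongly convex, with $0<\mu\le\delta$.
\end{assumption}

The inequality $\mu\le\delta$ can always be arranged by increasing $\delta$. The individual losses may be flat in many directions.

\begin{assumption}[Variance at the optimum]\label{as:var}
$\E\|\nabla f_\xi(x_*)\|^2\le\sigma_*^2<\infty$. The case $\sigma_*=0$ is called \emph{interpolation}.
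\end{assumption}

\subsection{The Prox--Gradient--Prox Method}

Algorithm~\ref{alg:pgp} makes exactly one call to each sample, and carries only the current point from one call to the next. We write $\E_k$ for the expectation conditioned on all samples drawn before iteration $k$.

\begin{algorithm}[ht]
\caption{Prox--Gradient--Prox (PGP)}\label{alg:pgp}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} proximal stepsize $\gamma>0$, gradient stepsize $\eta>0$, initial point $x_0\in\R^d$
\FOR{$k=0,1,\ldots$}
\STATE Draw $\xi_k^1,\xi_k^2,\xi_k^3\sim\mathcal{D}$ independently
\STATE $y_k:=\prox_{\gamma f_{\xi_k^1}}(x_k)$
\STATE $x_{k+1}:=\prox_{\gamma f_{\xi_k^3}}\big(y_k-\eta\nabla f_{\xi_k^2}(y_k)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Related work}

The convergence and stability of SPPM are studied in \cite{bertsekas,asi}, and more recently in \cite{schaipp,vaidyan}. When every loss is strongly convex, each prox is a contraction and the analysis needs neither smoothness nor similarity \cite{khaled}. That argument is not available when only the mean is strongly convex, which is the setting of \cite{source} and of this paper.

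Similarity has long been used to save communication in distributed optimization \cite{dane}. For a sum of $n$ losses, SVRP has complexity $\widetilde{\mathcal{O}}(n+\delta^2/\mu^2)$ \cite{khaled}, SVRS has complexity $\widetilde{\mathcal{O}}(n+\sqrt n\,\delta/\mu)$ \cite{lin}, and both can be accelerated to $\widetilde{\mathcal{O}}(n+n^{3/4}\sqrt{\delta/\mu})$. See also \cite{sadiev,gasanov,jiang,scaffold,wang}. These methods return to the same losses in order to form gradient corrections.

The closest rate to ours is that of Bregman SGD \cite[Theorem~1]{dragomir}. Fix a sample $\xi_0$ and take the reference function $f_{\xi_0}+\delta\|\cdot\|^2$. Relative to it, every loss is $1$-smooth and $f$ is $\frac{\mu}{\mu+3\delta}$-strongly convex, so the complexity is linear in $\delta/\mu$. The proxy method of \cite{proxy} is related. Bregman SGD has no extra logarithm and a better noise term than ours, but it evaluates the prox of the same function $f_{\xi_0}$ at every iteration, and its Lyapunov function is built from that function. Our result shows that, under interpolation, no such function is needed.

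Following a stochastic gradient step by a random projection or a random prox is not new \cite{nedic,bertsekas,bianchi}. In those works, the two steps handle different parts of the problem. Here they handle the same objective, and the new point is that their combination is much faster than either step alone. Our analysis uses a ghost sample, as in algorithmic stability \cite{bousquet}. The instance for SPPM in Section~\ref{sec:lower} is the classical pair of nearly parallel lines on which the Kaczmarz method is slow. The lower bound for arbitrary methods is a standard rare-sample argument; see \cite{woodworth} for the smooth case.

\section{A Gradient Bound without Smoothness}\label{sec:key}

We begin with the idea. Let $u$ and $r$ be two similar convex losses minimized at the origin. On the set where $r$ vanishes, $u$ coincides with the smooth function $u-r$. So $u$ is both convex and smooth on that set, and its gradient should be small in directions along the set. These are the only directions that survive a long proximal step on $r$.

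The set can be very thin, and the usual cocoercivity inequality can fail on a restricted domain \cite{drori}. Moreover, a finite proximal step only makes $r$ small. The following lemma handles both difficulties by working on the triangle with vertices $0$, $a$ and $b$.

\begin{lemma}\label{lem:key}
Let $u,r:\R^d\to[0,\infty)$ be convex and differentiable, with $u(0)=r(0)=0$, and let $\nabla u-\nabla r$ be $2\delta$-Lipschitz. For $a,b\in\R^d$, $v:=b-a$ and an integer $N\ge1$, define
\[
\mathcal{E}_u:=\frac14D_u(0,a)+6\delta(1+\ln N)\|v\|^2+3N\big(r(a)+r(b)\big)+\frac{8\delta}{N}\|a\|\|v\|.
\]
Then
\[
\ip{\nabla r(a)}{v}-\mathcal{E}_u\ \le\ \ip{\nabla u(a)}{v}\ \le\ \mathcal{E}_u .
\]
\end{lemma}

Similarity alone gives $|\ip{\nabla u(a)-\nabla r(a)}{v}|\le2\delta\|a\|\|v\|$, and a term of this size leads to the complexity $\delta^2/\mu^2$. Lemma~\ref{lem:key} divides it by a factor of order $N$. The main cost is $N$ times the values of $r$, and a proximal step with $\gamma\gtrsim N\eta$ pays for it.

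We apply the lemma with $r$ the recentered third loss of the iteration and $b=x_{k+1}$. For $a$ we take the ghost point $\prox_{\gamma f_{\xi_k^3}}(x_k)$, which the algorithm never computes. Given $x_k$, it is independent of the first two samples and has the same law as $y_k$. This yields the following estimate.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:cvx}, \ref{as:sim} and~\ref{as:var} hold. Let $N\ge6$ be an integer such that
\begin{equation}\label{eq:cond}
\eta\delta(1+\ln N)\le\frac1{1000},\qquad \gamma\ge12N\eta .
\end{equation}
Then the iterates of PGP satisfy, for every $k\ge0$,
\begin{align*}
\E_k\|x_{k+1}-x_*\|^2\le{}&\|x_k-x_*\|^2-\E_k\Big[\frac12\|y_k-x_k\|^2+\eta D_f(x_*,y_k)+\gamma D_{f_{\xi_k^1}}(y_k,x_*)\Big]\\
&+\Big(\frac{100\eta\delta}{N}\Big)^2\E_k\|y_k-x_*\|^2+17\gamma^2\sigma_*^2 .
\end{align*}
\end{lemma}

The integer $N$ appears only in the analysis. We have not optimized the numerical constants.

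\section{Convergence Results under Uniform Similarity}\label{sec:results}

In the strongly convex case, set
\[
\bar\eta:=\frac{1}{1000\,\delta\,\big(4+\ln(\delta/\mu)\big)} .
\]
Our main result concerns the interpolation regime.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cvx} (Convexity and differentiability), \ref{as:sim} (Uniform similarity) and~\ref{as:sc} (Strong convexity of $f$) hold, together with interpolation. With $\eta=\bar\eta$ and any $\gamma\ge1/\sqrt{\delta\mu}$, PGP satisfies, for every $k\ge0$,
\[
\E\|x_k-x_*\|^2\le\left(1-\frac{\mu}{8000\,\delta\,\big(4+\ln(\delta/\mu)\big)}\right)^kR^2 .
\]
Moreover, $f(y_k)-f(x_*)\le\delta\|x_k-x_*\|^2$ almost surely.
\end{theorem}

Thus $\mathcal{O}(\frac\delta\mu\log\frac{2\delta}\mu\log\frac{R^2}\varepsilon)$ samples give $\E\|x_k-x_*\|^2\le\varepsilon$. The contraction factor does not depend on the dimension, the initial point or any upper bound on the curvature. The proximal stepsize has no upper limit.

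With noise at the optimum, a large proximal stepsize has a cost, and we keep both stepsizes free.

\begin{theorem}\label{th:noise}
Let Assumptions~\ref{as:cvx}--\ref{as:var} hold. If
\[
0<\eta\le\bar\eta,\qquad \gamma\ge\gamma_\eta:=72\eta+2400\,\delta\eta\sqrt{\eta/\mu},
\]
then PGP satisfies, for every $k\ge0$,
\[
\E\|x_k-x_*\|^2\le\Big(1-\frac{\eta\mu}8\Big)^kR^2+\frac{136\gamma^2\sigma_*^2}{\eta\mu}.
\]
In particular, for $0<\varepsilon\le R^2$, a suitable $\eta$ and $\gamma=\gamma_\eta$ give $\E\|x_k-x_*\|^2\le\varepsilon$ with
\begin{equation}\label{eq:complexity}
\mathcal{O}\left(\Big(\frac\delta\mu\log\frac{2\delta}\mu+\frac{\delta\sigma_*}{\mu^2\sqrt\varepsilon}+\frac{\sigma_*^2}{\mu^2\varepsilon}\Big)\log\frac{2R^2}\varepsilon\right)
\end{equation}
samples.
\end{theorem}

The corresponding bound for SPPM in \cite{source} is $\mathcal{O}\big((\frac{\delta^2}{\mu^2}+\frac{\sigma_*^2}{\mu^2\varepsilon})\log\frac{2R^2}\varepsilon\big)$. The middle term of \eqref{eq:complexity} is the geometric mean of these two terms. So \eqref{eq:complexity} is never of larger order, and it is of smaller order when $\mu\ll\delta$ and $\sigma_*^2\ll\delta^2\varepsilon$. We do not know whether the middle term is necessary with one call per sample.

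Next, we let an inner solver compute the proxs. In \emph{PGP-inexact}, $y_k$ is a measurable function of $(x_k,\xi_k^1)$, the point $x_{k+1}$ is a measurable function of $(y_k,\xi_k^2,\xi_k^3)$, and
\begin{equation}\label{eq:inexact}
\begin{aligned}
\|y_k-x_k+\gamma\nabla f_{\xi_k^1}(y_k)\|&\le c\,\|y_k-x_k\|,\\
\|x_{k+1}-y_k+\eta\nabla f_{\xi_k^2}(y_k)+\gamma\nabla f_{\xi_k^3}(x_{k+1})\|&\le c\,\|x_{k+1}-y_k\|.
\end{aligned}
\end{equation}
The inner solver can check both conditions. For $c=0$ they define PGP.

\begin{theorem}\label{th:inexact}
Under the assumptions and stepsize conditions of Theorem~\ref{th:noise}, if $0\le c\le\sqrt{\eta\mu/128}$, then PGP-inexact satisfies, for every $k\ge0$,
\[
\E\|x_k-x_*\|^2\le\Big(1-\frac{\eta\mu}{16}\Big)^kR^2+\frac{272\gamma^2\sigma_*^2}{\eta\mu}.
\]
\end{theorem}

The tolerance $c$ is free of smoothness constants. The work needed to meet it does depend on the losses, as it does for SPPM.

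Finally, we drop strong convexity.

\begin{theorem}\label{th:convex}
Let Assumptions~\ref{as:cvx}, \ref{as:sim} and~\ref{as:var} hold. Fix $K\ge1$ and suppose that
\[
0<\eta\le\frac1{1000\,\delta\,(4+\ln K)},\qquad \gamma\ge72\eta+1800\,\delta\eta^2\sqrt K .
\]
Let $\bar R^2:=R^2+18K\gamma^2\sigma_*^2$, and draw $\hat y$ uniformly from the points $y_0,\ldots,y_{K-1}$ of PGP. Then
\[
\E D_f(x_*,\hat y)\le\frac{2\bar R^2}{\eta K},\qquad
\E f(\hat y)-f(x_*)\le\frac{2\bar R^2}{\eta K}+5\sqrt{\frac\delta\eta}\,\frac{\bar R^2}{K^{3/4}} .
\]
Under interpolation, the largest admissible $\eta$ and any $\gamma\ge\sqrt K/\delta$ give
\[
\E D_f(x_*,\hat y)=\mathcal{O}\Big(\frac{\delta R^2\log(2K)}{K}\Big),\qquad
\E f(\hat y)-f(x_*)=\mathcal{O}\Big(\frac{\delta R^2\sqrt{\log(2K)}}{K^{3/4}}\Big).
\]
\end{theorem}

The first criterion is the one used for convex problems in \cite[Theorem~2]{dragomir}. By the next section, our rate for it under interpolation is optimal up to the logarithm. The rate in function value is faster than any that SPPM can guarantee, but it does not match the general lower bound $\Omega(1/K)$.

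\section{Lower Bounds}\label{sec:lower}

We first show that the gradient step cannot be replaced by a better tuning of SPPM.

\begin{theorem}\label{th:sppm}
Let $0<\mu\le\delta/2$ and $R>0$. There is a quadratic interpolation problem on $\R^2$ satisfying Assumptions~\ref{as:cvx}--\ref{as:sc}, and a point $x_0$ with $\|x_0-x_*\|=R$, with the following property. Run SPPM with any positive stepsizes $\gamma_k$, which may depend on the samples. Then every $\hat x$ in the convex hull of $x_0,\ldots,x_K$ satisfies
\[
\|\hat x-x_*\|^2\ge\frac{R^2}2\Big(1-\frac{2\mu^2}{\delta^2}\Big)^{2K}.
\]
For $\mu=\delta/(2\sqrt K)$, it also satisfies $f(\hat x)-f(x_*)=D_f(x_*,\hat x)\ge\delta R^2/(32\sqrt K)$.
\end{theorem}

\begin{remark}
The instance shows the mechanism of PGP. Its losses are $f_\xi(x)=\frac L2\ip{(1,\xi\theta)}{x}^2$ with $\xi=\pm1$, $\theta=\mu/\delta$ and $L=\delta^2/\mu$. In the limit $\gamma\to\infty$, a proximal step projects onto the line spanned by $(-\xi\theta,1)$. If $y_k=t\,(-\xi^1\theta,1)$, then $x_{k+1}=t'\,(-\xi^3\theta,1)$ with
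\[
t'=t\;\frac{1+\xi^1\xi^3\theta^2-\eta\mu(\xi^2-\xi^1)(\xi^2-\xi^3)}{1+\theta^2}.
\]
The projections alone gain $\mathcal{O}(\theta^2)$. The gradient step gains about $4\eta\mu$ with probability $1/4$, even when $\eta$ is far above the stability limit $2/L$ of gradient descent on $f$.
\end{remark}

The second bound allows unlimited access to the sampled losses.

\begin{theorem}\label{th:info}
Let $0<\mu\le\delta/2$ and $R>0$. Consider any randomized method whose output $\hat x$ is computed from $x_0$ and complete descriptions of $K$ sampled losses.
\begin{enumerate}
\item[(i)] There is a quadratic interpolation problem on $\R$ satisfying Assumptions~\ref{as:cvx}--\ref{as:sc}, with $|x_0-x_*|=R$, on which $\E|\hat x-x_*|^2\ge(1-\mu/\delta)^KR^2$. For $\mu=\delta/(2K)$, this gives $\E f(\hat x)-f(x_*)=\E D_f(x_*,\hat x)\ge\delta R^2/(8K)$.
\item[(ii)] If Assumption~\ref{as:sim} is weakened to \eqref{eq:star}, there is such a problem on which $\E|\hat x-x_*|^2\ge(1-\mu^2/\delta^2)^KR^2$.
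\end{enumerate}
\end{theorem}

By part (i), Theorem~\ref{th:main} is optimal up to a factor $\mathcal{O}(\log\frac{2\delta}\mu)$. In this regime, storing all samples and solving arbitrary subproblems on them saves at most that factor.

\section{Conclusion}

For strongly convex interpolation problems with convex differentiable losses, uniform similarity replaces smoothness at the cost of one logarithm, even if each sample can be queried only once. SPPM alone loses a further factor $\delta/\mu$, and one gradient step per pair of proximal steps recovers it up to that logarithm. Three gaps remain: the logarithm in Theorem~\ref{th:main}, the middle term in \eqref{eq:complexity}, and the optimal exponent for function values under interpolation without strong convexity, which lies between $3/4$ and $1$.

\begin{thebibliography}{99}\small

\bibitem{asi} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM Journal on Optimization}, 2019.

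\bibitem{bertsekas} D.~P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Mathematical Programming}, 2011.

\bibitem{bianchi} P.~Bianchi and W.~Hachem. Dynamical behavior of a stochastic forward--backward algorithm using random monotone operators. \emph{Journal of Optimization Theory and Applications}, 2016.

\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2002.

\bibitem{dragomir} R.-A. Dragomir, M.~Even, and H.~Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. arXiv:2104.09813, 2021.

\bibitem{drori} Y.~Drori. On the properties of convex functions over open sets. arXiv preprint, 2018.

\bibitem{gasanov} E.~Gasanov and P.~Richt\'arik. Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting. arXiv:2412.13619, 2024.

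\bibitem{jiang} X.~Jiang, A.~Rodomanov, and S.~U. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.

\bibitem{khaled} A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257, 2022.

\bibitem{lin} D.~Lin, Y.~Han, H.~Ye, and Z.~Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504, 2023.

\bibitem{nedic} A.~Nedi\'c. Random algorithms for convex minimization problems. \emph{Mathematical Programming}, 2011.

\bibitem{sadiev} A.~Sadiev, L.~Condat, and P.~Richt\'arik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv preprint, 2024.

\bibitem{schaipp} F.~Schaipp, R.~M. Gower, and A.~Taylor. Step-size stability in stochastic optimization: A theoretical perspective. arXiv:2602.09842, 2026.

\bibitem{dane} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.

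\bibitem{scaffold} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

\bibitem{source} Z.~Tovmasyan, G.~Malinovsky, L.~Condat, and P.~Richt\'arik. Revisiting stochastic proximal point methods: Generalized smoothness and similarity. arXiv:2502.03401, 2025.

\bibitem{vaidyan} K.~K.~T. Vaidyan, M.~P. Friedlander, and A.~Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.

\bibitem{wang} R.~Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

\bibitem{proxy} B.~Woodworth, K.~Mishchenko, and F.~Bach. Two losses are better than one: Faster optimization using a cheaper proxy. \emph{ICML}, 2023.

\bibitem{woodworth} B.~Woodworth and N.~Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720, 2021.

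\end{thebibliography}

\newpage
\appendix
{\noindent\huge\textbf{Appendix}}

\section{Fundamental Lemmas}

We use repeatedly that a function $g$ with $2\delta$-Lipschitz gradient satisfies $|D_g(p,q)|\le\delta\|p-q\|^2$.

\subsection{Proof of Lemma~\ref{lem:key}}

Write $\rho:=r(a)+r(b)$ and $D:=D_u(0,a)=\ip{\nabla u(a)}{a}-u(a)$. For $z\ge1$ and $\tau\in[0,1]$, define
\[
W(z,\tau):=z\,u\Big(\frac{a+\tau v}{z}\Big),\qquad w(z):=W(z,0),\qquad q(z):=\ip{\nabla(u-r)(a/z)}{v}.
\]
The function $W$ is jointly convex, being the perspective of $u$ composed with an affine map. Since $u(0)=0$, the function $w$ is nonincreasing. The tangent inequality for $u$ at $a$ gives
\begin{equation}\label{eq:tangent}
W(z,\tau)\ge w(1)-(z-1)D+\tau\ip{\nabla u(a)}{v}.
\end{equation}
Since $r$ is convex and nonnegative with $r(0)=0$,
\[
0\le z\,r\Big(\frac{a+\tau v}z\Big)\le r(a+\tau v)\le\rho .
\]
Writing $u=(u-r)+r$ and expanding $u-r$ at $a/z$, we obtain
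\begin{equation}\label{eq:affine}
|W(z,\tau)-w(z)-\tau q(z)|\le\frac{\delta\tau^2\|v\|^2}{z}+\rho .
\end{equation}

Let $z_i:=1+i/4$, $w_i:=w(z_i)$ and $q_i:=q(z_i)$. For $i\ge1$ and $j\in\{i-1,i+1\}$, convexity gives
\[
2W(z_i,\tfrac12)\le W(z_j,1)+W(z_{2i-j},0).
\]
Applying \eqref{eq:affine} to $W(z_i,\frac12)$ and to $W(z_j,1)$ yields
\begin{equation}\label{eq:increment}
q_i-q_j\le(w_{i-1}-2w_i+w_{i+1})+\frac{3\delta\|v\|^2}{2z_{i-1}}+3\rho .
\end{equation}
We will sum \eqref{eq:increment} with the help of three facts. First, for every $m\ge0$,
\[
\sum_{i=1}^m(w_{i-1}-2w_i+w_{i+1})=(w_0-w_1)-(w_m-w_{m+1})\le w_0-w_1 .
\]
Second, $\sum_{i=1}^N1/z_{i-1}=\sum_{i=1}^N4/(i+3)\le1+4\ln N$. Third, $\nabla u(0)=\nabla r(0)=0$, so that
\[
|q_N|\le\frac{2\delta\|a\|\|v\|}{z_N}\le\frac{8\delta}N\|a\|\|v\| .
\]

\emph{Lower bound.} Sum \eqref{eq:increment} with $j=i-1$ over $i=1,\ldots,N$:
\[
q_N-q_0\le w_0-w_1+\Big(\frac32+6\ln N\Big)\delta\|v\|^2+3N\rho .
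\]
By \eqref{eq:tangent} at $(z_1,0)$, we have $w_0-w_1\le D/4$. Hence $q_0\ge-\mathcal{E}_u$. As $q_0=\ip{\nabla u(a)-\nabla r(a)}{v}$, this is the first inequality of the lemma.

\emph{Upper bound.} Sum \eqref{eq:increment} with $j=i+1$ over $i=1,\ldots,N-1$:
\[
q_1-q_N\le w_0-w_1+\Big(\frac32+6\ln N\Big)\delta\|v\|^2+3(N-1)\rho .
\]
By \eqref{eq:tangent} and \eqref{eq:affine} at $(z_1,1)$,
\[
\ip{\nabla u(a)}{v}\le\frac D4-(w_0-w_1)+q_1+\delta\|v\|^2+\rho .
\]
Adding the last two inequalities cancels $q_1$ and $w_0-w_1$. The bound on $|q_N|$ then gives $\ip{\nabla u(a)}{v}\le\mathcal{E}_u$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Translate so that $x_*=0$, and condition on the past. In this proof, $\E$ stands for $\E_k$. For $i=1,2,3$, let
\[
f_i:=f_{\xi_k^i},\qquad s_i:=\nabla f_i(0),\qquad h_i(p):=D_{f_i}(p,0),\qquad D_i(p):=D_{f_i}(0,p),
\]
and let $D(p):=D_f(0,p)$. The vectors $s_i$ are independent, with $\E s_i=0$ and $\E\|s_i\|^2\le\sigma_*^2$. Each $h_i$ is convex and nonnegative, with $h_i(0)=0$. Each difference $h_i-h_j$ has a $2\delta$-Lipschitz gradient. For every fixed $p$,
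\begin{equation}\label{eq:hD}
\nabla f_i(p)=\nabla h_i(p)+s_i,\qquad \ip{\nabla h_i(p)}{p}=h_i(p)+D_i(p),\qquad \E D_i(p)=D(p).
\end{equation}
Set
\[
x:=x_k,\qquad y:=y_k,\qquad b:=x_{k+1},\qquad a:=\prox_{\gamma f_3}(x),\qquad v:=b-a,\qquad \psi:=h_2-h_1 .
\]
The pair $(f_3,a)$ has the same law as $(f_1,y)$ and is independent of $(f_1,f_2)$.

All expectations below are finite. Indeed, $\prox_{\gamma f_1}(\gamma s_1)=0$ and the prox is nonexpansive, so
\begin{equation}\label{eq:ybound}
\|y\|\le\|x-\gamma s_1\|,\qquad \E\|y\|^2\le\|x\|^2+\gamma^2\sigma_*^2 .
\end{equation}
Thus $\nabla h_1(y)=(x-y)/\gamma-s_1$ is square integrable. So is $\nabla h_2(y)$, which is within $2\delta\|y\|$ of it, and hence so is $b$. The same argument shows that every $\nabla h_i$ is square integrable at $y$, $a$ and $b$. By \eqref{eq:hD}, the nonnegative values of $h_i$ and $D_i$ at these points are integrable.

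Let $A:=\E\|y-x\|^2$, $B:=\E\|b-y\|^2$ and $P:=A+B$. Since $y$ and $a$ are independent and identically distributed, $\E\|y-a\|^2\le2A$. Therefore
\begin{equation}\label{eq:v}
\E\|v\|^2\le4A+2B .
\end{equation}

\paragraph{Step 1: the two proximal steps.}
The optimality conditions are $y-x=-\gamma\nabla f_1(y)$ and $b-y=-\eta\nabla f_2(y)-\gamma\nabla f_3(b)$. They give
\begin{equation}\label{eq:identity}
\|b\|^2=\|x\|^2-\|y-x\|^2-\|b-y\|^2-2\gamma\ip{\nabla f_1(y)}{y}-2\gamma\ip{\nabla f_3(b)}{b}-2\eta\ip{\nabla f_2(y)}{b}.
\end{equation}
We split each gradient by \eqref{eq:hD}. The vectors $s_i$ are centered, and $s_2,s_3$ are independent of $y$. So the terms containing them have expectation
\[
-2\gamma\E\ip{s_1}{y-x}-2\E\ip{\eta s_2+\gamma s_3}{b-y}\le\frac P8+8(2\gamma^2+\eta^2)\sigma_*^2 .
\]
Dropping $D_1(y)\ge0$ and $D_3(b)\ge0$, we get
\begin{equation}\label{eq:step1}
\E\|b\|^2\le\|x\|^2-\frac78P-2\gamma\E[h_1(y)+h_3(b)]-2\eta\E\ip{\nabla h_2(y)}{b}+8(2\gamma^2+\eta^2)\sigma_*^2 .
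\end{equation}

\paragraph{Step 2: the gradient step.}
By \eqref{eq:hD} and $h_2=\psi+h_1$,
\[
\ip{\nabla h_2(y)}{b}=D_2(y)+\big[\psi(y)+\ip{\nabla\psi(y)}{b-y}\big]+h_1(y)+\ip{\nabla h_1(y)}{b-y}.
\]
Since $\nabla\psi$ is $2\delta$-Lipschitz, the bracket is at least
\[
\psi(b)-\delta\|b-y\|^2\ \ge\ \psi(a)+\ip{\nabla\psi(a)}{v}-\delta\|v\|^2-\delta\|b-y\|^2 .
\]
Apply Lemma~\ref{lem:key} with $r=h_3$, using its lower bound for $u=h_2$ and its upper bound for $u=h_1$. With $\ell:=1+\ln N$, this gives
\begin{align*}
\ip{\nabla\psi(a)}{v}\ge{}&\ip{\nabla h_3(a)}{v}-\frac{D_1(a)+D_2(a)}4-12\delta\ell\|v\|^2\\
&-6N\big(h_3(a)+h_3(b)\big)-\frac{16\delta}N\|a\|\|v\| .
\end{align*}
Independence and equality of laws imply
\[
\E\psi(a)=0,\qquad \E D_1(a)=\E D_2(a)=\E D_2(y)=\E D(y),\qquad \E h_3(a)=\E h_1(y).
\]
Combining these relations and using $h_1(y)\ge0$, we obtain
\begin{equation}\label{eq:step2}
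-2\eta\E\ip{\nabla h_2(y)}{b}\le-\eta\E D(y)+12N\eta\,\E[h_1(y)+h_3(b)]+T_1+T_2+T_3,
\end{equation}
where
\begin{align*}
T_1&:=2\eta\delta B+26\eta\delta\ell\,\E\|v\|^2,\qquad
T_2:=\frac{32\eta\delta}N\E\big[\|a\|\|v\|\big],\\
T_3&:=2\eta\,\E\big[\|\nabla h_1(y)\|\|b-y\|+\|\nabla h_3(a)\|\|v\|\big].
\end{align*}

\paragraph{Step 3: the error terms.}
By \eqref{eq:v} and \eqref{eq:cond}, $T_1\le104\eta\delta\ell P\le P/8$. By Young's inequality and $\E\|a\|^2=\E\|y\|^2$,
\[
T_2\le\frac{\E\|v\|^2}{32}+8\Big(\frac{32\eta\delta}N\Big)^2\E\|y\|^2\le\frac P8+\Big(\frac{100\eta\delta}N\Big)^2\E\|y\|^2 .
\]
For $T_3$, note that
\begin{equation}\label{eq:gradbound}
\E\|\gamma\nabla h_3(a)\|^2=\E\|\gamma\nabla h_1(y)\|^2=\E\|x-y-\gamma s_1\|^2\le2A+2\gamma^2\sigma_*^2 .
\end{equation}
Since $\eta/\gamma\le1/72$, Young's inequality gives
\begin{equation}\label{eq:T3}
T_3\le\frac\eta\gamma\Big(2\E\|\gamma\nabla h_1(y)\|^2+B+\E\|v\|^2\Big)\le\frac{8A+3B+4\gamma^2\sigma_*^2}{72}\le\frac P8+\frac{\gamma^2\sigma_*^2}{18}.
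\end{equation}
Insert these bounds and \eqref{eq:step2} into \eqref{eq:step1}, and use $12N\eta\le\gamma$ and $h_3(b)\ge0$:
\begin{equation}\label{eq:final}
\E\|b\|^2\le\|x\|^2-\frac P2-\eta\E D(y)-\gamma\E h_1(y)+\Big(\frac{100\eta\delta}N\Big)^2\E\|y\|^2+17\gamma^2\sigma_*^2 .
\end{equation}
As $P\ge A$, the lemma follows. \qed

\section{Proof of Theorems~\ref{th:main}--\ref{th:convex}}

We keep the normalization $x_*=0$, and begin with the general strongly convex bound.

\subsection{Proof of Theorem~\ref{th:noise}}

Take $N:=\max\{6,\lceil200\delta\sqrt{\eta/\mu}\rceil\}$. Since $\eta\le1/(4000\delta)$, we have $N\le6\sqrt{\delta/\mu}$, and so $1+\ln N\le4+\ln(\delta/\mu)$. Also,
\[
12N\eta\le12\eta\big(6+200\delta\sqrt{\eta/\mu}\big)=\gamma_\eta .
\]
Thus \eqref{eq:cond} holds, and $(100\eta\delta/N)^2\le\eta\mu/4$. Strong convexity gives $D_f(0,y_k)\ge\frac\mu2\|y_k\|^2$. By Lemma~\ref{lem:step},
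\begin{align*}
\E_k\|x_{k+1}\|^2&\le\|x_k\|^2-\E_k\Big[\frac12\|y_k-x_k\|^2+\frac{\eta\mu}4\|y_k\|^2\Big]+17\gamma^2\sigma_*^2\\
&\le\Big(1-\frac{\eta\mu}8\Big)\|x_k\|^2+17\gamma^2\sigma_*^2 .
\end{align*}
The second line uses $\eta\mu\le1$ and $\|x_k\|^2\le2\|y_k-x_k\|^2+2\|y_k\|^2$. Taking expectations and summing the geometric series proves the first claim.

For $\gamma=\gamma_\eta$, the noise term is at most $C(\eta\sigma_*^2/\mu+\eta^2\delta^2\sigma_*^2/\mu^2)$, with $C$ an absolute constant. It is at most $\varepsilon/2$ for
\[
\eta=\min\Big\{\bar\eta,\ \frac{\mu\varepsilon}{4C\sigma_*^2},\ \frac{\mu\sqrt\varepsilon}{2\sqrt C\,\delta\sigma_*}\Big\},
\]
where the last two entries are omitted if $\sigma_*=0$. The other term is at most $\varepsilon/2$ once $k\ge\frac8{\eta\mu}\ln\frac{2R^2}\varepsilon$. Each iteration uses three samples, which gives \eqref{eq:complexity}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

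From $\bar\eta\le1/(4000\delta)$ and $\mu\le\delta$, we get
\[
\gamma_{\bar\eta}\le\frac{72}{4000\,\delta}+\frac{2400}{4000^{3/2}\sqrt{\delta\mu}}\le\frac1{\sqrt{\delta\mu}} .
\]
So Theorem~\ref{th:noise} applies with $\sigma_*=0$ and gives the rate.

For the function value, comparing $y_k$ with $0$ in the proximal problem shows that $f_{\xi_k^1}(y_k)-f_{\xi_k^1}(0)\le\|x_k\|^2/(2\gamma)$. The gradient of $f-f_{\xi_k^1}$ is $\delta$-Lipschitz and vanishes at $0$, and $\|y_k\|\le\|x_k\|$ by \eqref{eq:ybound}. Since $1/\gamma\le\delta$,
\[
f(y_k)-f(0)\le\frac{\|x_k\|^2}{2\gamma}+\frac\delta2\|y_k\|^2\le\delta\|x_k\|^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:inexact}}

We follow Appendix~\ref{app:step}, with $N$ as in the proof of Theorem~\ref{th:noise}. Note that $c\le1/700$. Define $a$ by applying to $(x,\xi_k^3)$ the rule that produces $y$ from $(x,\xi_k^1)$. Then $(f_3,a)$ again has the law of $(f_1,y)$ and is independent of $(f_1,f_2)$.

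Let $e$ and $e'$ be the vectors inside the norms on the left of \eqref{eq:inexact}. Then
\[
y=\prox_{\gamma f_1}(x+e),\qquad b=\prox_{\gamma f_3}\big(y-\eta\nabla f_2(y)+e'\big).
\]
By nonexpansiveness, $\|y-x\|$ and $\|b-y\|$ are at most $1/(1-c)$ times the lengths obtained from exact proxs of the same inputs. So all expectations remain finite.

Apart from integrability, exactness was used only in \eqref{eq:identity} and \eqref{eq:gradbound}. In \eqref{eq:gradbound}, the term $2A$ becomes $2(1+c)^2A$. The final bound in \eqref{eq:T3} is unchanged, because $4(1+c)^2+4\le9$. The right-hand side of \eqref{eq:identity} gains the term $2\ip{e}{y}+2\ip{e'}{b}$. Using $\|b\|\le\|y\|+\|b-y\|$, its expectation is at most
\[
2c\,\E\big[(\|y-x\|+\|b-y\|)\|y\|\big]+2cB\le\frac P8+16c^2\E\|y\|^2+2cB\le\frac P4+\frac{\eta\mu}8\E\|y\|^2 .
\]
Add this to the right-hand side of \eqref{eq:final}, and use $D(y)\ge\frac\mu2\|y\|^2$ and $(100\eta\delta/N)^2\le\eta\mu/4$:
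\[
\E\|b\|^2\le\|x\|^2-\frac A4-\frac{\eta\mu}8\E\|y\|^2+17\gamma^2\sigma_*^2\le\Big(1-\frac{\eta\mu}{16}\Big)\|x\|^2+17\gamma^2\sigma_*^2 .
\]
Iterating proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:convex}}

Take $N:=\max\{6,\lceil150\eta\delta\sqrt K\rceil\}\le6\sqrt K$. The stepsize conditions imply \eqref{eq:cond}, and $(100\eta\delta/N)^2\le1/(2K)$. Write $h^k:=D_{f_{\xi_k^1}}(\cdot,0)$ and
\[
d_k:=\E\|x_k\|^2,\qquad G_k:=\E\Big[\frac12\|y_k-x_k\|^2+\eta D_f(0,y_k)+\gamma h^k(y_k)\Big]\ge0 .
\]
By Lemma~\ref{lem:step} and \eqref{eq:ybound},
\[
d_{k+1}+G_k\le\Big(1+\frac1{2K}\Big)d_k+18\gamma^2\sigma_*^2 .
\]
Since $(1+\frac1{2K})^K\le2$, it follows that $d_k\le2(R^2+18k\gamma^2\sigma_*^2)$ for $k\le K$. Hence $d_k$ and $\E\|y_k\|^2$ are both at most $2\bar R^2$ for $k<K$. Summing the recursion gives
\begin{equation}\label{eq:sumG}
\sum_{k=0}^{K-1}G_k\le2\bar R^2 ,
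\end{equation}
which proves the bound on $\E D_f(x_*,\hat y)$.

We now pass to function values. Let $F:=f-f(0)$ and fix $z\ge1$. The tangent inequality for $F$ at $y_k$, evaluated at $y_k/z$, reads
\[
F(y_k)\le(z-1)D_f(0,y_k)+zF(y_k/z).
\]
Put $g:=F-h^k$. Its gradient is $\delta$-Lipschitz and vanishes at $0$, and $\E_k\,g(x_k/z)=0$. By convexity, $z\,h^k(y_k/z)\le h^k(y_k)$. Integrating $\nabla g$ from $x_k/z$ to $y_k/z$ then gives
\[
zF(y_k/z)\le h^k(y_k)+z\,g(x_k/z)+\frac\delta z\cdot\frac{\|x_k\|+\|y_k\|}2\,\|y_k-x_k\| .
\]
Take expectations, and use $\gamma\ge\eta$ and the Cauchy--Schwarz inequality:
\[
\E F(y_k)\le\frac z\eta G_k+\frac\delta z\sqrt{2\bar R^2}\sqrt{2G_k}.
\]
Averaging over $k$, with \eqref{eq:sumG} and the concavity of the square root, we obtain
\[
\E F(\hat y)\le\frac{2z\bar R^2}{\eta K}+\frac{3\delta\bar R^2}{z\sqrt K}.
\]
The choice $z=1+\sqrt{\eta\delta}\,K^{1/4}$ gives the stated bound. Under interpolation, $\bar R=R$. Finally, $\eta\le1/(4000\delta)$ implies $72\eta+1800\delta\eta^2\sqrt K\le\sqrt K/\delta$, which gives the last claim. \qed

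\section{Proof of Theorems~\ref{th:sppm} and~\ref{th:info}}

\subsection{Proof of Theorem~\ref{th:sppm}}

Let $\theta:=\mu/\delta\le1/2$ and $L:=\delta^2/\mu$. For $\xi$ uniform on $\{-1,1\}$, set $u_\xi:=(1,\xi\theta)$ and $f_\xi(x):=\frac L2\ip{u_\xi}{x}^2$. Writing $x=(x^{(1)},x^{(2)})$, we have
\[
f(x)=\frac L2(x^{(1)})^2+\frac\mu2(x^{(2)})^2,\qquad f_\xi(x)-f(x)=\xi\delta\,x^{(1)}x^{(2)} .
\]
So the assumptions hold, with common minimizer $x_*=0$. Consider the cone
\[
\mathcal{C}:=\{x:\ip{u_1}{x}\ge0\ge\ip{u_{-1}}{x}\}=\{x:|x^{(1)}|\le\theta x^{(2)}\},
\]
and start at $x_0:=R(\theta,1)/\sqrt{1+\theta^2}\in\mathcal{C}$. For any stepsize, a proximal step has the form
\[
x^+=x-\lambda\frac{\ip{u_\xi}{x}}{1+\theta^2}\,u_\xi,\qquad\lambda\in[0,1].
\]
Suppose that $x\in\mathcal{C}$ and $\xi=1$. Then $\ip{u_1}{x^+}=(1-\lambda)\ip{u_1}{x}\ge0$. Since $\ip{u_1}{u_{-1}}=1-\theta^2>0$, we also have $\ip{u_{-1}}{x^+}\le\ip{u_{-1}}{x}\le0$. The case $\xi=-1$ is symmetric. Hence all iterates stay in $\mathcal{C}$.

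On $\mathcal{C}$ we have $|\ip{u_\xi}{x}|\le2\theta x^{(2)}$, so a step multiplies the second coordinate by at least $1-2\theta^2$. Every $\hat x$ in the convex hull of $x_0,\ldots,x_K$ therefore satisfies
\[
\hat x^{(2)}\ge\frac R{\sqrt2}(1-2\theta^2)^K ,
\]
which is the first claim. For $\theta=1/(2\sqrt K)$, Bernoulli's inequality gives $(1-2\theta^2)^K\ge1/2$. Then $f(\hat x)\ge\frac\mu2\cdot\frac{R^2}8=\delta R^2/(32\sqrt K)$. As $f$ is quadratic, $D_f(x_*,\hat x)=f(\hat x)-f(x_*)$. \qed

\subsection{Proof of Theorem~\ref{th:info}}

Let $x_0=0$ and $p\in(0,1)$, and draw $x_*$ uniformly from $\{-R,R\}$. Let $f_\xi(x)=\frac{\mu}{2p}(x-x_*)^2$ with probability $p$, and $f_\xi\equiv0$ otherwise. Then $f(x)=\frac\mu2(x-x_*)^2$, and interpolation holds.

With probability $(1-p)^K$, all $K$ sampled losses are zero. Conditioned on this event, $\hat x$ is independent of $x_*$, so its mean squared error is at least $R^2$. Hence $\E|\hat x-x_*|^2\ge(1-p)^KR^2$ for at least one of the two values of $x_*$.

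For (i), take $p=\mu/\delta$. Then $f_\xi''\in\{0,\delta\}$, so Assumption~\ref{as:sim} holds. If $\mu=\delta/(2K)$, then $(1-p)^K\ge1/2$, and the expected gap is at least $\mu R^2/4=\delta R^2/(8K)$.

For (ii), take $p=\mu^2/\delta^2$. The variance of $f_\xi''$ is at most $\mu^2/p=\delta^2$, so \eqref{eq:star} holds. \qed

\end{document}
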